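\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{proc}[theorem]{Procedure}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Deciding an Irrational Linear Inequality\\ for Tribonacci-Automatic Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the decision procedure of Mousavi and Shallit for
Tribonacci-automatic words. Given any first-order predicate about such words
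and one linear inequality with real algebraic coefficients, we decide whether
the two have a common solution. The inequality need not be recognizable by an
automaton. For inequalities in two variables the procedure works in every
Pisot numeration system. It follows that the critical exponent of every
Pisot-automatic word can be computed exactly, which answers a question of Du,
Mousavi, Schaeffer, and Shallit.
\end{abstract}

\section{Decidability}

B\"uchi's method \cite{Bu} decides statements about automatic sequences by
translating formulas into automata. The method is available in every Pisot
numeration system, since addition is recognizable there. (Definitions are in
Section~\ref{rep}.)

\begin{theorem}[\cite{FS,BH}]\label{known}
Let $U$ be a Pisot numeration system. From a first-order formula built from
addition, $U$-recognizable relations, and indexing into $U$-automatic words,
one can compute an automaton recognizing the relation that it defines.
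\end{theorem}

Mousavi and Shallit \cite{MS} made this procedure explicit for the Tribonacci
system and used it to study the Tribonacci word $\mathbf T=0102010\cdots$.
Later work has carried first-order procedures to other words, such as the class
of all Sturmian words \cite{HMOSSS} and words given in Dumont--Thomas systems
\cite{CCDO}.

Some basic questions are out of reach of Theorem~\ref{known} even in the
Tribonacci system, because they involve irrational constants. For instance, the
proof in \cite{MS} that $\mathbf T$ has critical exponent $3.19148\cdots$ has
to be finished by hand. Schaeffer and Shallit \cite{SS} showed that critical
exponents are computable in integer bases, where they are rational or infinite.
Du, Mousavi, Schaeffer, and Shallit \cite[\S3.9]{DMSS} left computability open
for Pisot-automatic words. Krieger \cite{Kr} studied critical exponents of
fixed points of morphisms. In the Fibonacci system, Beatty sequences with
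parameters in $\Q(\sqrt5)$ have recognizable graphs \cite{SSZ}, so two-variable
inequalities over this field fall under Theorem~\ref{known}. The analogous
statement for the Tribonacci system is false (Remark~\ref{notreg}).

We decide such inequalities without recognizing them. Let $\beta=\beta_1$ be
the Pisot number of the system, and let $\beta_2,\dots,\beta_d$ be its other
conjugates. Call a vector $\rho=(\rho_1,\dots,\rho_n)$ of real algebraic
numbers \emph{admissible} if
\[
n\le2,\qquad\text{or}\qquad
\beta_2,\dots,\beta_d\text{ are conjugate to one another over }
\Q(\rho_1,\dots,\rho_n).
\]
In the Tribonacci system $d=3$ and $\beta_3=\overline{\beta_2}$, so
\emph{every} real algebraic vector is admissible. The same is true for all
cubic $\beta$ with nonreal conjugates, and whenever $d\le 2$.

\begin{theorem}\label{main}
There is an algorithm that, given a Pisot numeration system $U$, a nonempty
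$U$-recognizable set $R\subseteq\N^n$, an admissible vector $\rho$, and a real
algebraic number $\gamma$, does the following.
\begin{itemize}
\item[(a)] It determines whether $\sup_{x\in R}\rho\cdot x$ is less than, equal
to, or greater than $\gamma$.
\item[(b)] It decides whether some $x\in R$ has $\rho\cdot x>\gamma$, and
whether some $x\in R$ has $\rho\cdot x\ge\gamma$.
\item[(c)] If moreover $\rho\in\Q(\beta)^n$, it decides whether some $x\in R$
has $\rho\cdot x$ in a given interval with real algebraic endpoints.
\end{itemize}
\end{theorem}

\begin{theorem}\label{quot}
Let $U$ be any Pisot numeration system, and let
$R\subseteq\N\times(\N\setminus\{0\})$ be nonempty and $U$-recognizable. Then
$\sup\{x/y:(x,y)\in R\}$ lies in $\Q(\beta)\cup\{\infty\}$ and can be computed
exactly. In particular, this holds for the critical exponent of every
$U$-automatic word.
\end{theorem}

Some restriction on the use of the inequality is necessary. If linear
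inequalities over $\Z[\beta]$ may be combined and quantified freely, and
$d\ge3$, then the theory is undecidable, by a theorem of Hieronymi, Nguyen, and
Pak \cite{HNP}.

The hard case of Theorem~\ref{main} is equality in (a), which numerical
approximation cannot detect. We express the supremum through optimal infinite
paths in a finite graph, and prove that an algebraic optimum is attained by an
ultimately periodic path. The idea of settling a threshold problem by
transcendence comes from linear control theory. It was proposed by Fijalkow et
al.\ \cite{FOPSW}, and carried out by Luca, Ouaknine, and Worrell \cite{LOW}
and by Shirmohammadi and Worrell \cite{SW} for series such as $\sum|u_i|$, with
$(u_i)$ a recurrence of order two. There each digit can be optimized
separately, which corresponds to a graph with one vertex. Here the digits are
constrained by an arbitrary automaton, and the recurrence can have any order.

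\section{Pisot representation}\label{rep}

A \emph{Pisot number} is a real algebraic integer $\beta>1$ whose other
conjugates have modulus less than $1$. A \emph{Pisot numeration system} is a
strictly increasing integer sequence $U=(U_i)_{i\ge0}$, with $U_0=1$, that
satisfies the recurrence given by the minimal polynomial of such a $\beta$. For
$\xi\in\Q(\beta)$, let $\xi^{(j)}$ be its image under $\beta\mapsto\beta_j$.
Then
\[
U_i=\sum_{j=1}^d c_j\beta_j^i,\qquad 0<c_1\in\Q(\beta),\quad c_j=c_1^{(j)}.
\]
The Tribonacci system is $1,2,4,7,13,\dots$, with $\beta^3=\beta^2+\beta+1$.

Integers are represented greedily as sums of the $U_i$. A tuple is represented
by a word of digit columns, padded with any number of leading zeros. A set
$R\subseteq\N^n$ is \emph{$U$-recognizable} if the representations of its
elements form a regular language. An infinite word is \emph{$U$-automatic} if
the set of positions of each letter is $U$-recognizable. These objects are
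always given by automata.

Theorems~\ref{known} and~\ref{main} combine into the following extension of the
procedure in \cite{MS}.

\begin{proc}[Tribonacci-automatic words with an algebraic inequality]\ \\
{\bf Input:}
\begin{itemize}
\item automata for finitely many Tribonacci-automatic words;
\item a first-order formula $\psi(x_1,\dots,x_n)$ using addition and these words;
\item real algebraic numbers $\rho_1,\dots,\rho_n,\gamma$.
\end{itemize}
{\bf Output:} the truth value of
$\exists x\,(\psi(x)\wedge\rho\cdot x>\gamma)$, and hence that of its negation
$\forall x\,(\psi(x)\Rightarrow\rho\cdot x\le\gamma)$.
\end{proc}

We will use two known facts. The first is due to Mignotte \cite{Mi}.

\begin{lemma}\label{indep}
The numbers $\beta_2,\dots,\beta_d$ are multiplicatively independent. In
particular, two of them have the same modulus only if they are complex
conjugates, and the argument of a nonreal one is an irrational multiple of
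$\pi$.
\end{lemma}

\begin{proof}
Take a nontrivial relation, invert it if necessary, and apply a Galois
automorphism, so as to get $\prod_{j=1}^d\beta_j^{m_j}=1$ with
$m_1=\max_j m_j>0$ and the $m_j$ not all equal. Then
$0=\sum m_j\log|\beta_j|>m_1\sum\log|\beta_j|\ge0$, a contradiction.
\end{proof}

\begin{remark}\label{notreg}
The relation $x>\beta y$ is not Tribonacci-recognizable. If it were, the set of
$i$ with $U_{i+1}>\beta U_i$ would be ultimately periodic. But
$U_{i+1}-\beta U_i=2\re(c_2(\beta_2-\beta)\beta_2^i)$ takes both signs along
every infinite arithmetic progression.
\end{remark}

By a \emph{graph} we mean a finite directed multigraph in which every vertex
has an outgoing edge. Paths are words over the alphabet of edges. A
\emph{lasso} is an ultimately periodic path $xy^\omega$.

\begin{lemma}\label{lasso}
Let the edges of a graph have real labels $a(e)$, and let $0<\vartheta<1$. The
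maximum of $\sum_i a(e_i)\vartheta^i$ over the infinite paths from a given
vertex is attained by a lasso $xy^\omega$ with $|xy|$ at most the number of
vertices.
\end{lemma}

\begin{proof}
The maxima $m_s$ satisfy $m_s=\max_{e:s\to t}(a(e)+\vartheta m_t)$. Choose one
maximizing edge at each vertex, and follow these edges.
\end{proof}

\section{Words with few blocks}

If the letters of a finite or infinite word $\w=e_0e_1\cdots$ have labels
$a(e)$, we write
\[
A_\w(X)=\sum_i a(e_i)X^i .
\]
An infinite word over a finite alphabet has \emph{few blocks} if there is a
constant $K$ such that, for infinitely many $q$, it is a concatenation of words
from a set of at most $K$ words with lengths in $[q,Kq]$. This property is
preserved by adding a finite prefix. It is also preserved by deterministic
letter-to-letter finite transducers, because the image of a block depends only
on the block and on the state in which it is entered.

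\begin{lemma}\label{rot}
Partition $\mathbb R/\Z$ into finitely many arcs, and let $\phi$ be irrational.
The coding of any orbit $(\eta+i\phi)_{i\ge0}$ by these arcs has few blocks.
\end{lemma}

\begin{proof}
Let $E$ be the set of endpoints and $k=|E|$. Let $q$ be the denominator of a
late convergent of $\phi$. The points at distance less than $2/q$ from $E$ form
a union $O$ of $k$ disjoint open arcs. Any $q$ consecutive orbit points lie
within $1/q$ of the vertices of a regular $q$-gon, one for each vertex. So at
least one of them, and at most $6k$, lie in $O$. Cut the coding before each
visit to $O$. The segments obtained have length at most $q$.

Mark the points of $E$. For each endpoint $y$ of $O$, also mark the first of
$y-\phi,y-2\phi,\dots$ that lies in $O$. These at most $3k$ marks cut $O$ into
at most $4k$ open arcs. Let $Q$ be one of them, and let $\ell\ge1$ be least
such that $Q+\ell\phi$ meets $O$. Then $Q+\ell\phi$ contains no endpoint $y$ of
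$O$, since $y-\ell\phi$ would be marked. So $Q+\ell\phi\subseteq O$. The arcs
$Q+i\phi$ with $0\le i<\ell$ avoid $E$, so all points of $Q$ start the same
segment. Apart from the initial one, there are thus at most $7k$ different
segments. Group them $6k+1$ at a time, and attach the initial segment to the
first group.
\end{proof}

We need two theorems of Diophantine approximation; see \cite[Ch.~7]{BG}. Let
$L$ be a number field, with absolute values satisfying the product formula. Let
$S$ be a finite set of places containing the archimedean ones, and put
$H(x)=\prod_v\max_i|x_i|_v$.
\begin{itemize}
\item \emph{Subspace Theorem.} For each $v\in S$ let $f_{1,v},\dots,f_{k,v}$ be
independent linear forms over $L$ in $k\ge2$ variables, and let
$\varepsilon>0$. The nonzero $S$-integral vectors $x$ with
$\prod_{v\in S}\prod_i|f_{i,v}(x)|_v<H(x)^{-\varepsilon}$ lie in finitely many
proper subspaces of $L^k$.
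\item \emph{Unit equation theorem.} Up to a common factor, an equation
$\sum a_ix_i=0$ with $a_i\in L^\times$ has only finitely many solutions in
$S$-units with no vanishing proper subsum.
\end{itemize}

The next proposition follows the line of \cite{AB,LOW,Ng}, where the Subspace
Theorem is applied to expansions of low complexity. Its proof uses a device of
Corvaja and Zannier (see, e.g., \cite{CZ}), that of multiplying one small
quantity by many monomials.

\begin{proposition}\label{trans}
Let $\w$ have few blocks and algebraic labels. Let $\lambda_1,\dots,\lambda_r$
be multiplicatively independent algebraic numbers with $0<|\lambda_j|<1$, and
let $b_1,\dots,b_r$ be nonzero algebraic numbers. Suppose that
$\gamma=\sum_jb_jA_\w(\lambda_j)$ is algebraic. Then there are prefixes $xy$ of
$\w$, with $|x|$ arbitrarily large and $y$ nonempty, such that the letter
following $xy$ is the first letter of $y$, and
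\[
\gamma=\sum_jb_jA_{xy^\omega}(\lambda_j).
\]
\end{proposition}

\begin{proof}
Let $L\subset\mathbb C$ be a number field containing $\gamma$ and all the data.
Choose $S$ so that the labels are $S$-integers and the $\lambda_j$ are
$S$-units. Raising all absolute values to a common power, we may assume that
one of them, $|\cdot|_{v_0}$, is the usual modulus.

Fix a nonprincipal ultrafilter on the set of $q$ for which $\w$ has a block
factorization. Limits in $q$, and the phrase ``almost all $q$'', refer to it.
Consider the sequences $(y_q)$ in $L$ of logarithmic height $O(q)$, identified
when they agree for almost all $q$. They form a field $\mathbb K\supseteq L$.
For $0\ne y\in\mathbb K$ the limits
\[
\nu_v(y)=-\lim_q q^{-1}\log|y_q|_v
\]
are finite, and $\nu_v(yy')=\nu_v(y)+\nu_v(y')$. Put $\nu=\nu_{v_0}$ and
$\nu(0)=+\infty$.

For each $q$, number the blocks $B_1,\dots,B_K$, with repetitions if needed.
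The values $P_{j,k}=A_{B_k}(\lambda_j)$ define elements of $\mathbb K$. For
each $i\ge0$ there is an index $k_i$ such that the $i$th block of the
factorization is $B_{k_i}$ for almost all $q$. It starts at position
$N_i=|B_{k_0}|+\dots+|B_{k_{i-1}}|$. With $c=\min_j\log|\lambda_j|^{-1}>0$, we
have $\nu(\lambda_j^{N_i-N_l})\ge c(i-l)$ for $i\ge l$.

\medskip\noindent\emph{Step 1: monomials.}
In the ultrapower of $\Z$, the group generated by $1,|B_1|,\dots,|B_K|$ has
torsion-free quotient by $\Z$. So it has a basis $1,n_1,\dots,n_p$, with
$p\ge1$. For $m=(m_1,\dots,m_r)\in(\Z^p)^r$ put
\[
t^m=\prod_j\lambda_j^{\,m_j\cdot(n_1,\dots,n_p)} .
\]
By multiplicative independence, $t^m\in L$ only if $m=0$. The $t^m$ are
linearly independent over $L$, since the unit equation theorem applied to a
shortest relation would put the quotient of two of them in $L$. Let
$\mathcal R$ be the ring that they span. Each $\lambda_j^{N_i}$ is a constant
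multiple of some $t^m$ with $m_{j'}=0$ for all $j'\ne j$.

Among $1$ and the $P_{j,k}$, choose a maximal $\mathcal R$-independent family
$P_0=1,P_1,\dots,P_s$. Let $\mathcal M=\bigoplus_h\mathcal RP_h$. There is a
nonzero $D\in\mathcal R$ with $DP_{j,k}\in\mathcal M$ for all $j,k$. The
elements $t^mP_h$, which we call \emph{monomials}, form an $L$-basis of
$\mathcal M$.

\medskip\noindent\emph{Step 2: small elements have small monomials.}
Put $C=-\sum_h\sum_{v\in S}\nu_v(P_h)$. We claim that
\begin{equation}\label{small}
\nu(z)\ge\nu(y)-C\quad\text{for every monomial $z$ occurring in }y\in\mathcal M.
\end{equation}
Order the exponents $m$ by $\nu(t^m)$, breaking ties lexicographically. This
order is invariant under translation. It suffices to prove \eqref{small} when
$z$ has the least exponent among the monomials of $y$ with a given $P_h$.

Let $\Phi$ be a large cube in $\Z^{rp}$, and let $x$ be the vector of all
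monomials with exponents in $\Phi$. Let $\Phi'$ be the set of $m$ such that all
exponents in $t^my$ lie in $\Phi$. At the places $v\ne v_0$ use the coordinate
forms. At $v_0$, for each $m\in\Phi'$, replace the coordinate $t^mz$ by the
linear form that expresses $t^my$. These forms are independent, because the
coefficient of $t^{m'}z$ in $t^my$ is zero for $m'<m$ and nonzero for $m'=m$.

The coordinates of $x$ are independent over $L$. Hence $x_q$ avoids any given
finite union of proper subspaces for almost all $q$. Also $\log H(x_q)=O(q)$.
Apply the Subspace Theorem, take logarithms, divide by $q$, and let
$\varepsilon\to0$. As the $t^m$ are $S$-units, we get
\[
|\Phi|\,C-|\Phi'|\,\bigl(\nu(y)-\nu(z)\bigr)\ge0 .
\]
When the cube grows, $|\Phi'|/|\Phi|\to1$. This proves \eqref{small}.

\medskip\noindent\emph{Step 3: separating the bases.}
Let $W_0$ bound $|\nu(z)|$ for the monomials $z$ of all the $DP_{j,k}$. The
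monomials of $\lambda_j^{N_i}DP_{j,k_i}$ have $\nu\ge ci-W_0$. Therefore
\[
Z_j=\sum_{i\ge0}\lambda_j^{N_i}DP_{j,k_i}
\]
is defined as a formal sum of monomials, each coefficient receiving finitely
many contributions. The element
\[
y_l=D\gamma-\sum_jb_j\sum_{i<l}\lambda_j^{N_i}DP_{j,k_i}\in\mathcal M
\]
is $D$ times a tail of the series for $\gamma$, so $\nu(y_l)\ge\nu(D)+cl$. By
\eqref{small}, any fixed monomial is absent from $y_l$ for large $l$. Thus
$D\gamma=\sum_jb_jZ_j$, coefficient by coefficient.

Let $B$ bound the entries of all exponents in $D$ and in the $DP_{j,k}$. In the
monomials of $Z_j$, the components $m_{j'}$ with $j'\ne j$ are bounded by $B$.
A monomial of $Z_j$ with $\|m_j\|_\infty>B$ would therefore occur neither in
another $Z_{j'}$ nor in $D\gamma$, which is impossible. So each $Z_j$ is a
finite sum, and $\gamma=\sum_jb_jZ_j/D$ in $\mathbb K$.

\medskip\noindent\emph{Step 4: a repeated tail.}
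Consider
\[
\tau_j(l)=\lambda_j^{-N_l}Z_j-\sum_{i<l}\lambda_j^{N_i-N_l}DP_{j,k_i}
=\sum_{i\ge l}\lambda_j^{N_i-N_l}DP_{j,k_i}.
\]
The first expression shows that $\tau_j(l)\in\mathcal M$ and that its monomials
have $\nu\le W$, for some $W$ independent of $j$ and $l$. Choose $l_0\ge1$ with
$cl_0-W_0>W$. The second expression then shows that $\tau_j(l)$ is determined
by $k_l,\dots,k_{l+l_0-1}$. Choose $1\le l<l'$ for which these strings of
indices agree. Then $\tau_j(l)=\tau_j(l')$ for every $j$, and so
\[
\frac{Z_j}{D}=\sum_{i<l}\lambda_j^{N_i}P_{j,k_i}
+\frac{1}{1-\lambda_j^{N_{l'}-N_l}}\sum_{l\le i<l'}\lambda_j^{N_i}P_{j,k_i}.
\]
The right side is $A_{xy^\omega}(\lambda_j)$ for $x=B_{k_0}\cdots B_{k_{l-1}}$
and $y=B_{k_l}\cdots B_{k_{l'-1}}$. Since $k_l=k_{l'}$ and $|x|\ge q$, these
words have the required properties for almost all $q$.
\end{proof}

\section{Optimal paths}

Throughout this section, the edges of a graph have labels $a(e)$ in a real
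number field $F$ over which $\beta_2,\dots,\beta_d$ are conjugate. We are also
given a real sequence
\[
u_i=\sum_{j=1}^r b_j\lambda_j^i ,
\]
where the $\lambda_j$ are distinct members of $\{\beta_2,\dots,\beta_d\}$ and
the $b_j$ are nonzero algebraic numbers. The value of a finite or infinite path
$\w=e_0e_1\cdots$ started at time $i$ is
\[
\Val_i(\w)=\sum_ka(e_k)u_{i+k}=\sum_jb_j\lambda_j^iA_\w(\lambda_j).
\]
Let $V(s)$ be the maximum of $\Val_0$ over the infinite paths from the vertex
$s$. It exists by compactness, and a path attaining it is \emph{optimal}.

\begin{theorem}\label{paths}
In this setting the following hold.
\begin{itemize}
\item[(a)] If $V(s)$ is algebraic, then some lasso from $s$ is optimal.
\item[(b)] Given a real algebraic $\gamma$, one can compute the sign of
$V(s)-\gamma$.
\end{itemize}
\end{theorem}

The proof takes up the rest of the section. The case $r=0$ is trivial. Let
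$\lambda=\lambda_1$ have maximal modulus among the $\lambda_j$, and let
$\sigma_j$ be the embedding of $F(\lambda)$ that fixes $F$ and sends $\lambda$
to $\lambda_j$. For a lasso $\w$ we have $A_\w\in F(X)$, so
$A_\w(\lambda_j)=\sigma_j(A_\w(\lambda))$.

\subsection{A real dominant root}

Suppose that $\lambda$ is real. By Lemma~\ref{indep} we have
$|\lambda_j|<|\lambda|$ for $j>1$. Since $(u_i)$ is real, so is $b_1$. Let
$\epsilon_i$ be the sign of $b_1\lambda^i$. For each vertex $s$ and sign
$\epsilon$, compute a lasso $\w(s,\epsilon)$ from $s$ that maximizes
$\epsilon A_\w(\lambda)$. This is possible by Lemma~\ref{lasso}, applied with
$\vartheta=|\lambda|$ to the graph on the pairs $(s,\epsilon)$.

For an edge $e:s\to t$ we have
\[
\Val_i(\w(s,\epsilon_i))-\Val_i(e\,\w(t,\epsilon_{i+1}))
=\sum_jb_j\lambda_j^i\sigma_j(g),
\]
where $g=A_{\w(s,\epsilon_i)}(\lambda)-A_{e\w(t,\epsilon_{i+1})}(\lambda)$
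lies in a finite set and $\epsilon_ig\ge0$. If $g=0$, the sum vanishes.
Otherwise its first term is positive and eventually dominates. So all these
differences are nonnegative from a computable time $i_0$ on. Adding them along
an arbitrary path shows that $\w(t,\epsilon_{i_0})$ maximizes $\Val_{i_0}$ from
$t$. Hence one of the finitely many lassos $p\,\w(t,\epsilon_{i_0})$ with
$|p|=i_0$ is optimal. This proves Theorem~\ref{paths} when $\lambda$ is real.

\subsection{Extremal paths}

From now on $\lambda$ is not real. Put $\zeta(\theta)=\exp(2\pi\mathrm i\theta)$
for $\theta\in\mathbb R/\Z$, and call $\theta$ an \emph{algebraic angle} if
$\zeta(\theta)$ is algebraic. Write $\lambda=|\lambda|\zeta(\phi)$,
$b_1=|b_1|\zeta(\theta_0)$, and $\theta_i=\theta_0+i\phi$. These are algebraic
angles. By Lemma~\ref{indep}, $\phi$ is irrational, and for some $\kappa<1$ we
have, uniformly in $\w$,
\begin{equation}\label{dom}
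\Val_i(\w)=2|b_1||\lambda|^i
\Bigl(\re\bigl(\zeta(\theta_i)A_\w(\lambda)\bigr)+O(\kappa^i)\Bigr).
\end{equation}

We first optimize the main term. Let $h_s(\theta)$ be the maximum of
$\re(\zeta(\theta)A_\w(\lambda))$ over the infinite paths from $s$. A path
attaining it is \emph{$\theta$-extremal}. A finite path $p$ from $s$ to $t$ has
\emph{slack}
\[
\delta_p(\theta)=h_s(\theta)-\re\bigl(\zeta(\theta)A_p(\lambda)\bigr)
-|\lambda|^{|p|}h_t(\theta+|p|\phi).
\]
This function is continuous and nonnegative, and
$\delta_{pp'}(\theta)=\delta_p(\theta)+|\lambda|^{|p|}\delta_{p'}(\theta+|p|\phi)$.
Call $p$ \emph{$\theta$-tight} if $\delta_p(\theta)=0$. An infinite path is
$\theta$-extremal exactly when all its prefixes are $\theta$-tight.

A \emph{funnel} consists of a nonempty open arc $I$, an integer $N\ge0$, a set
$\Gamma$ of vertices, and, for every vertex $s$, a path $p_s$ of length $N$
from $s$ into $\Gamma$ that is $\theta$-tight for all $\theta\in I$. There is a
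funnel with $N=0$. Fix a funnel with $|\Gamma|$ as small as possible.

Choose a half-open arc $J\subseteq I+N\phi$ with rational endpoints, so short
that all return times to $J$ under rotation by $\phi$ exceed $N$. Half-open
arcs are closed on the left. Let $T:J\to J$ be the first return map. Cut $J$
into finitely many half-open arcs on each of which the return time $\ell$ is
constant.

A \emph{matching} of length $\ell$ is a family $M$ of $|\Gamma|$ paths of
length $\ell$, with one starting and one ending at each vertex of $\Gamma$. Put
$A_M=\sum_{p\in M}A_p(\lambda)$. Cut each arc further at the zeros of
$\re(\zeta(\theta)(A_M-A_{M'}))$, for all matchings $M,M'$ of its length $\ell$
with $A_M\ne A_{M'}$. We call the resulting half-open arcs \emph{pieces}. There
are finitely many, and their endpoints are algebraic angles.

\begin{lemma}\label{match}
For each piece $Q$, with return time $\ell$, there is a matching $M_Q$ of
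length $\ell$ whose paths are $\theta$-tight for all $\theta\in Q$.
\end{lemma}

\begin{proof}
The boundary of the closed set $\{\delta_p=0\}$ is nowhere dense. So for
$\theta$ in a dense subset of the interior of $Q$, every $\theta$-tight path of
length $\ell$ stays tight near $\theta$. Fix such a $\theta$. From each vertex
of $\Gamma$ follow a $\theta$-tight path of length $\ell-N$, ending at $t$ say,
and then follow $p_t$. Since $\theta+(\ell-N)\phi\in I$, these paths are
$\theta$-tight, and they end in $\Gamma$.

Their ends fill all of $\Gamma$. Otherwise, appending them to the paths $p_s$
would give a funnel with a smaller set of vertices, on a short arc around
$\theta-N\phi$. So there is a matching of total slack zero at $\theta$.

The total slack of an arbitrary matching $M$ of length $\ell$ is
\[
\sum_{s\in\Gamma}h_s(\theta)
-|\lambda|^\ell\sum_{s\in\Gamma}h_s(\theta+\ell\phi)
-\re\bigl(\zeta(\theta)A_M\bigr).
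\]
The two sums do not depend on $M$. Hence every matching that maximizes
$\re(\zeta(\theta)A_M)$ has total slack zero. The maximizing matchings are the
same throughout the interior of $Q$. Any one of them is thus tight on a dense
subset of $Q$, and by continuity on all of $Q$.
\end{proof}

For $s\in\Gamma$ and $\eta$ in a piece $Q$, define the \emph{track}
$\w(s,\eta)$ recursively: follow the path of $M_Q$ from $s$ to its end $s'$,
and continue with $\w(s',T\eta)$. For any vertex $s$ and any
$\theta\in J-N\phi$, put
\[
\vv(s,\theta)=p_s\,\w(s'',\theta+N\phi),
\]
where $s''$ is the end of $p_s$. By Lemma~\ref{match}, $\vv(s,\theta)$ is
$\theta$-extremal.

The arcs $Q+k\phi$, with $Q$ a piece and $k\ge0$ less than its return time,
partition the circle. A finite transducer reading the coding of the orbit of
$\eta$ by these arcs can output $\w(s,\eta)$, since it only has to remember
which path of the current matching it is on. By Lemma~\ref{rot}, every track
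has few blocks. So does every pair of tracks with the same $\eta$, read in
parallel.

Tracks are right-continuous in $\eta$. Their left limits are given by the same
construction with arcs closed on the right, so these limits and their pairs
have few blocks too.

\subsection{The smaller roots}

We now show that the error term in \eqref{dom} eventually has no effect on
optimality. When $r=2$, as in the Tribonacci system, there is no error term,
and Lemma~\ref{opt} below is immediate.

Fix a piece $Q$ with return time $\ell$, and any path $p$ of length $\ell$,
from $s$ to $t$. For $\theta\in Q'=Q-N\phi$ put
\[
D_\theta(X)=A_{\vv(s,\theta)}(X)-A_{p\,\vv(t,\theta+\ell\phi)}(X),
\qquad\text{so that}\qquad
\delta_p(\theta)=\re\bigl(\zeta(\theta)D_\theta(\lambda)\bigr).
\]
Each of the two paths consists of $N+\ell$ edges that do not depend on
$\theta$, followed by a track with angle $\theta+(N+\ell)\phi$.

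\begin{lemma}\label{rigid}
Let $D^*$ be the coefficientwise limit of $D_\theta$ as $\theta\in Q'$ tends to
a point $\theta^*$ from one side. If $D^*(\lambda)=0$, then
$D_\theta(\lambda_j)=0$ for all $j$ and all $\theta$ close enough to $\theta^*$
on that side.
\end{lemma}

\begin{proof}
We treat the right side, where $D^*=D_{\theta^*}$. The left side is the same
with arcs closed on the right. For a series $\sum d_iX^i$, call
$z_k=\lambda^{-k}\sum_{i<k}d_i\lambda^i$ its \emph{carry} at time $k$.

We first show that the carries of $D^*=\sum d_iX^i$ form a finite subset
$\mathcal Z$ of $L=F(\lambda)$. Apply Proposition~\ref{trans}, with the single
base $\lambda$, to the pair of paths. It gives series with ultimately periodic
coefficients, taken from a fixed finite set, that vanish at $\lambda$ and agree
with $D^*$ to arbitrarily high order. Their vanishing is an identity in $L$. So
$\sum d_i\lambda^i=0$ in the completion at each place $v$ with $|\lambda|_v<1$,
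and there $z_k=-\sum_{i\ge0}d_{k+i}\lambda^i$ is bounded. At all other places
$z_k$ is bounded by its definition, since no conjugate of $\lambda$ has modulus
$1$. Outside a fixed finite set of places, $|z_k|_v\le1$. So the carries have
bounded height, and $\mathcal Z$ is finite.

Define a map $\Psi$ of $J\times\Gamma^2\times L$ to itself by
\[
\Psi(\eta,s_1,s_2,z)=\bigl(T\eta,\ s_1',\ s_2',\
\lambda^{-|f_1|}(z+A_{f_1}(\lambda)-A_{f_2}(\lambda))\bigr),
\]
where $f_i:s_i\to s_i'$ belongs to the matching of the piece containing $\eta$.
It advances a pair of tracks, with its carry, to the next return. It is
injective, because $T$ is injective and each matching permutes $\Gamma$.

The set $Y=J\times\Gamma^2\times\mathcal Z$ is a finite union of half-open
intervals. So is the set $Y_0$ of points of $Y$ that $\Psi$ maps out of $Y$. On
$Y\setminus Y_0$ the map $\Psi$ is an injective piecewise translation, so it
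extends to an interval exchange of $Y$. The first return map of an interval
exchange to a half-open interval is again an exchange of finitely many
half-open intervals, with constant return time on each \cite[Ch.~5, \S3]{CFS}.
Consequently the points whose forward orbit meets $Y_0$ form a finite union of
half-open intervals, and so do the remaining points.

The point describing $D_{\theta^*}$ at time $N+\ell$ never meets $Y_0$. The
same is therefore true for $\theta$ slightly to the right of $\theta^*$. For
such $\theta$, the carries $z_k$ of $D_\theta$ lie in $\mathcal Z$ for
infinitely many $k$. Along these $k$ we get
$D_\theta(\lambda_j)=\lim\lambda_j^k\sigma_j(z_k)=0$.
\end{proof}

\begin{lemma}\label{opt}
For all large $i$ with $\theta_i\in J-N\phi$, and every vertex $s$, the path
$\vv(s,\theta_i)$ maximizes $\Val_i$ among the infinite paths from $s$.
\end{lemma}

\begin{proof}
With $Q$ and $p$ as above, we claim that
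\begin{equation}\label{bell}
\Val_i(\vv(s,\theta_i))\ge\Val_i(p)+\Val_{i+\ell}(\vv(t,\theta_{i+\ell}))
\end{equation}
for all large $i$ with $\theta_i\in Q'$. There are finitely many pairs $(Q,p)$.
So the lemma follows by cutting an arbitrary path at the successive visits to
$J-N\phi$ and adding the inequalities \eqref{bell}.

Suppose that \eqref{bell} fails for infinitely many $i$. Pass to a subsequence
on which $\theta_i$ tends to some $\theta^*$ strictly from one side, and let
$D^*$ be the corresponding limit. By \eqref{dom} we have
$\delta_p(\theta_i)=O(\kappa^i)$, so
$\delta_p(\theta^*)=\re(\zeta(\theta^*)D^*(\lambda))=0$. The two sides of
\eqref{bell} differ by $\sum_jb_j\lambda_j^iD_{\theta_i}(\lambda_j)$, so
Lemma~\ref{rigid} gives $D^*(\lambda)\ne0$.

If $\theta$-extremal paths $\w_\theta$ from $s$ converge to $\w^*$ as
$\theta\to\theta^*$, then $\w^*$ is $\theta^*$-extremal, and
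\[
\re\bigl((\zeta(\theta)-\zeta(\theta^*))A_{\w^*}(\lambda)\bigr)
\le h_s(\theta)-h_s(\theta^*)\le
\re\bigl((\zeta(\theta)-\zeta(\theta^*))A_{\w_\theta}(\lambda)\bigr).
\]
Applying this to $h_s$ and $h_t$, we find that $\delta_p$ has the one-sided
derivative $\re(2\pi\mathrm i\,\zeta(\theta^*)D^*(\lambda))$ at $\theta^*$.
This is not zero, since $\zeta(\theta^*)D^*(\lambda)$ is nonzero and purely
imaginary. Hence $|\theta_i-\theta^*|=O(\kappa^i)$ along the subsequence.

As $\theta^*$ is a minimum of $\delta_p$, the function $\delta_p$ cannot be
differentiable there. It follows that $\theta^*+\Z\phi$ contains an endpoint of
a piece. Indeed, otherwise $\theta^*$ would be interior to $Q'$, and the two
one-sided limits $D^*$, hence the two derivatives, would agree. So $\theta^*$
is an algebraic angle. Baker's theorem \cite[Ch.~3]{Ba} implies that for
algebraic $\alpha,\xi$ of modulus $1$ there is a constant $C$ with
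$|\alpha^i-\xi|\ge i^{-C}$ whenever $i\ge2$ and $\alpha^i\ne\xi$. Taking
$\alpha=\zeta(\phi)$ and $\xi=\zeta(\theta^*-\theta_0)$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{paths}(a)]
Take an optimal path from $s$, and a time $i$ as in Lemma~\ref{opt}. If the
path is at $t$ at this time, replace the rest of it by $\vv(t,\theta_i)$. The
new path is optimal and has few blocks. By Lemma~\ref{indep} and
Proposition~\ref{trans}, it has a prefix $xy$ with $\Val_0(xy^\omega)=V(s)$.
The edge following $xy$ is the first edge of $y$, so $xy^\omega$ is a path.
\end{proof}

\subsection{Comparing with an algebraic number}

Call a vertex $t$ \emph{flat} if $A_\w(\lambda)$ is the same for all infinite
paths $\w$ from $t$. Successors of flat vertices are flat. To decide flatness,
choose a lasso from each vertex $s$, and let $z_s$ be the value of its series
at $\lambda$. Then $t$ is flat exactly when $z_s=a(e)+\lambda z_{s'}$ for every
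edge $e:s\to s'$ reachable from $t$.

If $t$ is flat, then $A_\w(\lambda_j)=\sigma_j(z_t)$ for all lassos from $t$,
and by density for all infinite paths from $t$. So all these paths have the
same value $\Val_i$, a computable algebraic number.

\begin{lemma}\label{flat}
Let $\lambda$ be nonreal. If $V(s)$ is algebraic, then every optimal path from
$s$ reaches a flat vertex.
\end{lemma}

\begin{proof}
Suppose that some optimal path does not. Apply Theorem~\ref{paths}(a) to the
subgraph formed by its edges. We get a lasso $xy^\omega$ that avoids the flat
vertices and is optimal in the whole graph. Let $t$ be the end of $x$. Then
$y^\omega$ maximizes $\Val_i$ from $t$ for every $i\in|x|+|y|\N$. By
\eqref{dom}, each infinite path $\w$ from $t$ satisfies
\[
\re\bigl(\zeta(\theta_i)(A_{y^\omega}(\lambda)-A_\w(\lambda))\bigr)\ge-O(\kappa^i)
\]
for these $i$. The corresponding angles $\theta_i$ are dense, so
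$A_\w(\lambda)=A_{y^\omega}(\lambda)$. Thus $t$ is flat, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{paths}(b)]
Compute rational numbers $\varepsilon_k\to0$ with $|\Val_k|\le\varepsilon_k$.
For $k=1,2,\dots$, assign an interval to each path $p$ of length $k$ from $s$.
If $p$ ends at a flat vertex, take the single point that is the value of all
its infinite extensions. Otherwise take
$[\Val_0(p)-\varepsilon_k,\Val_0(p)+\varepsilon_k]$. Let $V_k^-$ and $V_k^+$ be
the largest left endpoint and the largest right endpoint. Then
$V_k^-\le V(s)\le V_k^+$, and $V_k^+-V_k^-\to0$. Stop when
$\gamma\notin[V_k^-,V_k^+]$ or $V_k^-=V_k^+$. In either event the sign is known.

This clearly stops if $V(s)\ne\gamma$. Suppose that $V(s)=\gamma$. For large
$k$, every path $p$ ending at a nonflat vertex has
$\Val_0(p)+\varepsilon_k<V(s)$. For otherwise a limit of such paths would be
optimal and would avoid the flat vertices, contrary to Lemma~\ref{flat}. So
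$V_k^+$ eventually comes from a one-point interval, and then $V_k^-=V_k^+$.
\end{proof}

\section{The decision procedure}

Fix $R$ and an admissible $\rho$. For a digit column $e$ put
$a(e)=\rho\cdot e$. If the word $w=e_k\cdots e_1e_0$ represents $x$, put
$\Lambda(x)=\Lambda(w)=\sum_ia(e_i)\beta^i$. Then
\begin{equation}\label{split}
\rho\cdot x=c_1\Lambda(x)+\sum_ia(e_i)\sum_{j=2}^dc_j\beta_j^i ,
\end{equation}
and the double sum is bounded in modulus by a computable constant $B$. A
\emph{level set} is a nonempty $U$-recognizable set on which $\Lambda$ is
constant.

\begin{lemma}\label{level}
Theorem~\ref{main}(a) holds when $R$ is a level set.
\end{lemma}

\begin{proof}
Take a deterministic automaton for $R$ that reads the least significant digits
first, and delete the states from which nothing is accepted. Every path from
the initial state $s$ extends to an accepted word followed by zeros. So we have
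a graph, and the digit sequences of the elements of $R$ are dense among its
infinite paths from $s$. Let $\xi$ be the value of $\Lambda$ on $R$.

Suppose that $\beta_2,\dots,\beta_d$ are conjugate over
$F=\Q(\rho_1,\dots,\rho_n)$. By \eqref{split} the supremum is $c_1\xi+V(s)$,
with $u_i=\sum_{j\ge2}c_j\beta_j^i$, and Theorem~\ref{paths} applies. After
rescaling, this covers every $\rho$ with at most one nonzero entry.

In the remaining case $n=2$, and after rescaling $\rho_1=\pm1$. Let
$P_1,P_2\in\Z[X]$ have the digits of $x_1,x_2$ as coefficients. Then
$x_k=\Tr(c_1P_k(\beta))$ and
\[
\rho_1P_1(\beta)+\rho_2P_2(\beta)=\xi .
\]
If $\rho_2\notin\Q(\beta)$, this equation determines $P_1(\beta)$ and
$P_2(\beta)$, so $R$ is a single point. If $\rho_2\in\Q(\beta)$, then
$\xi\in\Q(\beta)$, and conjugation gives
$\rho_1P_1(\beta_j)=\xi^{(j)}-\rho_2^{(j)}P_2(\beta_j)$. Hence
\[
\rho\cdot x=\Tr(c_1\xi)+\sum_{j=2}^dc_j\bigl(\rho_2-\rho_2^{(j)}\bigr)P_2(\beta_j).
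\]
Now label each edge by its second digit, and apply Theorem~\ref{paths} with
$F=\Q$ and the real sequence
$u_i=\sum_{j\ge2}c_j(\rho_2-\rho_2^{(j)})\beta_j^i$.
\end{proof}

\begin{lemma}\label{decomp}
One can decide whether $\Lambda$ is bounded above on $R$. If it is, then for
any integer $A$ one can compute finitely many level sets contained in $R$ that
cover $\{x\in R:\Lambda(x)\ge-A\}$.
\end{lemma}

\begin{proof}
Take the minimal automaton for $R$ that reads the most significant digits
first, without its dead state. Let it have $k$ states. The initial state $s_0$
has a loop on the zero column. Call a state $s$ \emph{live} if an infinite path
starts there, and let $m_s$ be the maximum of $\sum_{i\ge1}a(e_i)\beta^{-i}$
over these paths $e_1e_2\cdots$. By Lemma~\ref{lasso}, $m_s$ is a computable
algebraic number. The loop shows that $m_{s_0}\ge0$.

An edge $e:s\to t$ between live states has
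$\delta(e)=\beta m_s-a(e)-m_t\ge0$, and every live state has an outgoing edge
with $\delta(e)=0$. If $w$ leads from $s_0$ to a live state $s$, put
$g(w)=\Lambda(w)+m_s$. Then
\[
g(we)=\beta g(w)-\delta(e).
\]
If $m_{s_0}>0$, then $g\to\infty$ along edges with $\delta=0$. Each such path
can be completed to an accepted word by at most $k$ letters, so $\Lambda$ is
unbounded above.

Suppose that $m_{s_0}=0$. Write an accepted word as $w=uv$, where $u$ is its
longest prefix using only edges with $\delta=0$. Then $g(u)=0$. All states
visited at least $k$ steps before the end are live. So if $|v|>k$, the first
edge of $v$ has $\delta\ge\delta_0$, the least positive value of $\delta$. The
recurrence for $g$ gives $\Lambda(w)\le C-\delta_0\beta^{|v|-1}$ with $C$
computable. Hence $\Lambda(w)\ge-A$ gives a computable bound on $|v|$. For a
fixed $v$ and a fixed end state $s$ of $u$, the words $uv$ form a regular
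language on which $\Lambda$ equals $\Lambda(v)-\beta^{|v|}m_s$. These languages
give the required level sets, and show that $\Lambda$ is bounded above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) If $\Lambda$ is unbounded above, the supremum is infinite by \eqref{split}.
Otherwise choose $x_0\in R$, and $A$ with $B-c_1A<\rho\cdot x_0$. The supremum
over $R$ is the largest of the suprema over the level sets of
Lemma~\ref{decomp}. Compare each of these with $\gamma$ by Lemma~\ref{level}.

(b) The strict inequality has a solution exactly when the supremum exceeds
$\gamma$. The equation $\rho\cdot x=\gamma$, expanded in a basis of a number
field over $\Q$, is a system of linear equations with rational coefficients.
Theorem~\ref{known} decides whether it has a solution in $R$.

(c) The endpoints are tested as in (b), so consider a bounded open interval
$(\gamma,\gamma')$. By \eqref{split}, every solution has $|\Lambda(x)|\le A$
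for a computable $A$. Each prefix $u$ of its representation then has
$|\Lambda(u)|\le A+\max|a|/(\beta-1)$. The numbers $\Lambda(u)$ lie in
$\Q(\beta)$ and have a common denominator, and their other conjugates are
bounded. They therefore belong to a computable finite set, and an automaton can
keep track of them. So the solutions lie in finitely many computable level sets
contained in $R$.

Split these sets according to their last $l$ digit columns. By \eqref{split},
we can take $l$ so large that $\rho\cdot x$ varies by less than
$\gamma'-\gamma$ on each part. A nonempty part then contains a solution exactly
when its supremum exceeds $\gamma$ and its infimum is less than $\gamma'$. Both
conditions are decided by (a), applied to $\rho$ and $-\rho$.
\end{proof}

\section{Applications}

\subsection{Quotients}

The outline here is that of \cite{SS}: find a candidate from the cycles of the
automaton, and then test it. Theorem~\ref{main} supplies the test for an
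irrational candidate.

\begin{proof}[Proof of Theorem~\ref{quot}]
We may assume that $R$ is infinite. In the automaton used for
Lemma~\ref{decomp}, let $\Omega$ be the compact set of infinite paths
$e_1e_2\cdots$ from $s_0$ whose first column is nonzero. For such a path put
$(X,Y)=\sum_{i\ge1}e_i\beta^{-i}$. Since $X+Y\ge1/\beta$, the quotient
$X/Y\in[0,\infty]$ is continuous on $\Omega$. Let $\mu$ be its maximum.

If representations of pairs $(x,y)\in R$, of length $l\to\infty$ and without
leading zeros, converge to a path in $\Omega$, then
$(x,y)/(c_1\beta^l)\to(X,Y)$. Every path in $\Omega$ is such a limit. So $\mu$
is the upper limit of $x/y$ on $R$ as $x+y\to\infty$.

If $\mu$ is finite, then $X-\mu Y$ has maximum $0$ on $\Omega$. If
$\mu=\infty$, then $-Y$ has maximum $0$. In both cases Lemma~\ref{lasso} shows
that $X/Y=\mu$ on some path consisting of one edge followed by a lasso of
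bounded size. So $\mu\in\Q(\beta)\cup\{\infty\}$, and we compute it by
examining these finitely many paths.

If $\mu=\infty$, we are done. Otherwise use Theorem~\ref{main}, with $n=2$, to
decide whether some $(x,y)\in R$ has $x-\mu y>0$. If not, the supremum is
$\mu$. If so, the supremum exceeds the upper limit, and is therefore attained.
Enumerate $R$, and test each quotient for maximality by Theorem~\ref{known}.
The assertion about critical exponents is proved next.
\end{proof}

\subsection{Critical exponent}

The exponent of a finite nonempty word is its length divided by its least
period. The \emph{critical exponent} of an infinite word is the supremum of the
exponents of its factors. The \emph{initial critical exponent} is the supremum
over its prefixes.

\begin{corollary}
Let $U$ be any Pisot numeration system. The critical exponent and the initial
critical exponent of a $U$-automatic word $\mathbf a$ lie in
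$\Q(\beta)\cup\{\infty\}$ and can be computed exactly.
\end{corollary}

\begin{proof}
Compute the supremum of $l/p$ over the relation
\[
1\le p\le l\ \wedge\ \exists i\ \forall j\
\bigl((i\le j\wedge j+p<i+l)\Rightarrow\mathbf a[j]=\mathbf a[j+p]\bigr).
\]
For prefixes, set $i=0$.
\end{proof}

\subsection{Beatty sequences and abelian properties}

A function $f:\N\to\N$ is \emph{$U$-synchronized} if its graph is
$U$-recognizable. In the Tribonacci system, an example is the number
$|\mathbf T[0..k-1]|_a$ of occurrences of a letter $a$ in the prefix of length
$k$ \cite{MS}.

\begin{corollary}
Let $U$ be any Pisot numeration system, let $f$ be $U$-synchronized, and let
$\alpha,\gamma$ be real algebraic numbers. Put
$E(k)=f(k)-\lfloor\alpha k+\gamma\rfloor$. Then $\sup E$ and $\inf E$ are
computable. If both are finite and $\alpha\in\Q(\beta)$, then the set of values
of $E$ is computable.
\end{corollary}

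\begin{proof}
Lemma~\ref{decomp} and \eqref{split} decide boundedness on each side. For an
integer $m$, we have $E(k)\le m$ if and only if $f(k)-\alpha k\le m+\gamma$.
Also $E(k)=m$ if and only if $f(k)-\alpha k\in(m-1+\gamma,m+\gamma]$. Apply
parts (b) and (c) of Theorem~\ref{main}.
\end{proof}

\begin{remark}
The supremum in Theorem~\ref{main}(a) can be transcendental. In the Tribonacci
system, if $k=\sum e_iU_i$, then $|\mathbf T[0..k-1]|_0=\sum e_iU_{i-1}$, where
$U_{-1}=1$ \cite{MS}. So
\[
\sup_k\bigl(|\mathbf T[0..k-1]|_0-k/\beta\bigr)
\]
is the optimum for $u_i=U_{i-1}-U_i/\beta$ on the graph of binary words
avoiding $111$. Both $0^\omega$ and $010^\omega$ can be read from each vertex,
so no vertex is flat. By Lemma~\ref{flat}, the supremum is transcendental. In
this example three consecutive $u_i$ are never all positive, so the supremum is
simply $\sum\max(u_i,0)$, a series of the kind studied in \cite{LOW,SW}.
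\end{remark}

\section{What remains open}

\begin{itemize}
\item We do not know whether admissibility can be dropped from
Theorem~\ref{main}. Without it, two paths can tie at one conjugate of $\beta$
and not at another, and the choice between them may depend on a second
rotation.

\item Part (c) needs coefficients in $\Q(\beta)$. Removing this condition looks
hard. In base $10$, the constraint $0\le\sqrt2\,y-x<1$, with $y$ a power of
$10$, would let us decide which blocks occur in the decimal expansion of
$\sqrt2$.

\item The algorithm is explicit, but its termination rests on the Subspace
Theorem, and we have no bound on its running time. We have not implemented it.
\end{itemize}

\end{document}
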